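\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amsfonts,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Wb}{\overline{W}}

\title{A Cube-Root Law for Uniformed Patrol\\ of an Open Perimeter against Short Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A squad of $k$ patrollers with bounded speed guards a perimeter. An attacker hides at one point, sees each passing patroller and its direction, and strikes when he chooses, or not at all. Lin showed that being seen costs the defender nothing when only the long-run dispatch rate is limited. We study the cost when the number of patrollers is limited, allowing all patrol strategies. On an open perimeter (a line segment), with perfect detection and short attacks, being seen is equivalent to losing $\Theta(k^{1/3})$ patrollers. The same holds on every fixed network with a dead end. On a closed perimeter, randomization is useless unless the patrollers may turn around away from their base. If they may, then on either kind of perimeter, and for every attack time and detection probability, the squad can match Poisson dispatch that keeps $k-3k^{1/3}$ patrollers on duty on average.
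\end{abstract}

\section{Introduction}
\label{sec:intro}

A guard in uniform gives away information, because an attacker can watch the patrols before he strikes. \cite{Lin} proved that this information is worthless against a well-designed perimeter patrol. His defender, however, is limited only in the long-run rate at which she sends out patrollers, and can draw on a reserve whenever her random schedule calls for one. A real defender often has a fixed number of people or robots. Is a uniform still free in that case? If not, how many patrollers does it cost?

We consider the following zero-sum Stackelberg game. The perimeter has length $L$ and is either \textit{closed} (a circle) or \textit{open} (the segment $[0,L]$, such as a border or a fence between two natural barriers). A pure strategy of the defender consists of $k$ paths on the perimeter, defined for all times $s\geq0$, with speed at most 1. Patrollers may start anywhere, stop, and turn around. The defender commits to a probability distribution over pure strategies.

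The attacker knows this distribution and chooses a point $x$, other than an end of the perimeter. He sees each patroller that arrives at $x$ or leaves it, and its direction. He attacks at a stopping time $\tau$ of these observations, where $\tau=\infty$ means that he withdraws. The attack occupies the period $(\tau,\tau+t]$, and each visit to $x$ that overlaps this period detects it independently with probability $p\in(0,1]$. A patrol strategy \textit{guarantees} $v$ if
\[
P\{\text{detection}\mid\tau<\infty\}\geq v
\]
for every $x$ and every $\tau$ with $P\{\tau<\infty\}>0$. The value $W$ is the supremum of these guarantees. We write $\Wb$ for the value when the patrollers are undercover, so that the attacker observes nothing.

A squad of $k$ corresponds to the dispatch rate $k/L$. Write
\[
\theta=kt/L=m+r,\qquad m=\lfloor\theta\rfloor .
\]
\citet[Theorems 2--4]{Lin} shows that the optimal detection probability at this dispatch rate is
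\begin{equation}
V=1-(1-p)^m(1-pr),
\label{eq:V}
\end{equation}
with or without a uniform, and notes that the option to withdraw changes nothing. A fixed squad cannot exceed $V$. Indeed, a uniformly chosen point receives at most $\theta$ visits on average in $t$ time units, and $V$ is the concave interpolation of $1-(1-p)^n$ at $n=\theta$. But a fixed squad cannot in general follow Lin's schedule. When $\theta<1$, that schedule dispatches a patroller with probability $\theta$ every $t$ time units, so a run of departures puts about $k/\theta$ patrollers on the perimeter at once.

Our main result concerns the open perimeter with $p=1$ and $\theta\leq1$. We prove that
\begin{equation}
\left(1-\frac{\theta}{4}\right)\left(k-3k^{1/3}\right)\;\leq\;\frac{L}{t}\,W\;\leq\;k-\frac{k^{1/3}-1}{2},
\label{eq:main}
\end{equation}
whereas $(L/t)\Wb$ lies between $k-2\sqrt{\theta k}$ and $k$. Thus for short attacks, by which we mean $\theta\leq k^{-2/3}$, a uniform costs $\Theta(k^{1/3})$ patrollers as $k\to\infty$. The cost is unbounded, yet of smaller order than the $\sqrt{k}$ fluctuations in the number on duty under Poisson dispatch. The same law holds on every fixed network with a dead end. If instead $\theta\in(0,1]$ is held fixed, then on the open perimeter $W\leq\theta-3\theta^3/64$ for every $k$, so no squad, however large, approaches Lin's value. Our lower bounds carry over to the closed perimeter, where turning around proves essential. We do not obtain a matching upper bound there.

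Patrolling games against an attacker who observes nothing were introduced on graphs by \cite{AMP}, and were studied in continuous time by \cite{Garrec} and \cite{ABLP}. At the other extreme, the attacker in \cite{Agmon} and \cite{Basilico} sees where the patrollers are at all times. The same is true in \cite{Brazdil}, who treat many patrollers on a complete graph.

Apart from \cite{Lin}, the closest works are \cite{AK} and \cite{ACK}, whose attacker sees the patroller only at his own location. They study one Markovian patroller on stars and on small lines and circles, and the second paper finds that a uniform can reduce the value by a factor approaching four. The first is motivated by a uniformed officer walking through a subway train, which is an open perimeter. To our knowledge, the order of the cost of a uniform was not previously known for a squad of speed-limited patrollers facing such an observer.

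Section~\ref{sec:open} treats the open perimeter and proves \eqref{eq:main}. Sections~\ref{sec:closed} and~\ref{sec:network} turn to closed perimeters and to networks, and Section~\ref{sec:conclusion} describes what remains open.

\section{Patrol Game on an Open Perimeter}
\label{sec:open}

Both bounds rest on the number of patrollers to the left of a point. Section~\ref{sec:patrol} builds a patrol by prescribing how this number evolves at each point. Section~\ref{sec:attack} studies an attacker who keeps track of it, and Section~\ref{sec:undercover} makes the comparison with an undercover squad.

\subsection{A Patrol Strategy}
\label{sec:patrol}

We will cut the perimeter into cells and make the number of patrollers to the left of each cell a Markov chain in its own right. An attacker in a cell sees only the moves of this chain, so it suffices that the chain be likely to move from every state. Each chain is modeled on a random walk conditioned to stay in an interval, the discrete version of the taboo process of \cite{Knight}. The difficulty is to make the chains of all cells arise from the same $k$ paths.

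Fix angles $\kappa\in(0,\pi/2)$ and $\eta\in(0,\kappa/2]$. For integers $j$ and $n$, define
\[
\psi_j(n)=\sin(\kappa(n+1)-j\eta),\qquad
S_j=\{n\in\mathbb{Z}:0<\kappa(n+1)-j\eta<\pi\}.
\]
With $A=\sin(\kappa-\eta)/\sin\kappa$ and $B=\sin\eta/\sin\kappa$, the addition formula gives
\begin{equation}
\begin{aligned}
\psi_{j-1}(n)&=A\psi_j(n)+B\psi_j(n+1),\\
\psi_j(n)&=A\psi_{j-1}(n)+B\psi_{j-1}(n-1).
\end{aligned}
\label{eq:add}
\end{equation}
Write $[z]$ for the point of $[0,1]$ nearest to $z$, and define
\begin{align*}
U_j(n,n)&=\left[\frac{A\psi_j(n)}{\psi_{j-1}(n)}\right],&
U_j(n,n+1)&=\left[\frac{B\psi_j(n+1)}{\psi_{j-1}(n)}\right],& n&\in S_{j-1},\\
D_j(n,n)&=\left[\frac{A\psi_{j-1}(n)}{\psi_j(n)}\right],&
D_j(n,n-1)&=\left[\frac{B\psi_{j-1}(n-1)}{\psi_j(n)}\right],& n&\in S_j,
\end{align*}
with all other entries zero. The rows sum to 1, by \eqref{eq:add} and $[z]+[1-z]=1$. Each numerator contains the sine of an angle in $(-\pi,2\pi)$, which is positive only if the angle lies in $(0,\pi)$. Hence $U_j$ is a transition matrix from $S_{j-1}$ to $S_j$, and $D_j$ is one from $S_j$ to $S_{j-1}$.

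The chain of cell $j$ will apply $U_j$ and $D_j$ alternately. Away from the ends of $S_j$, the products $D_jU_j$ and $U_{j+1}D_{j+1}$ coincide. Passing from one cell to the next is therefore a stochastic Darboux transformation in the sense of \cite{GI}. The next lemma shows that at the ends the equality becomes an inequality in the direction we need.

\begin{lemma}
\label{le:order}
\begin{enumerate}
\item[(i)] A chain that applies $U_j$ and $D_j$ alternately stays put for the next two steps with probability at most $A^2$, whatever its state and whichever matrix comes first.
\item[(ii)] The matrices $Q=D_jU_j$ and $Q'=U_{j+1}D_{j+1}$ are irreducible on $S_j$. If $n\leq n'$, then $Q(n,\cdot)$ is stochastically no larger than $Q'(n',\cdot)$.
\end{enumerate}
\end{lemma}
\textit{Proof.}
The chain can stay at $n$ only if $n\in S_{j-1}\cap S_j$. In that case the ratios defining $U_j(n,n)$ and $D_j(n,n)$ are positive with product $A^2$, and truncation can only lower them. This proves (i).

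For (ii), let $n\in S_j$ and $y=\kappa(n+1)-j\eta$. If $n+1\in S_j$, then
\begin{align*}
Q(n,n+1)&=\left[\frac{A\sin(y+\eta)}{\sin y}\right]\left[\frac{B\sin(y+\kappa)}{\sin(y+\eta)}\right],\\
Q'(n,n+1)&=\left[\frac{B\sin(y+\kappa-\eta)}{\sin y}\right]\left[\frac{A\sin(y+\kappa)}{\sin(y+\kappa-\eta)}\right].
\end{align*}
All these angles lie in $[y,y+\kappa]\subset(0,\pi)$. In each product the second ratio is less than 1, by \eqref{eq:add} and $\sin y>0$. Therefore
\begin{align*}
Q(n,n+1)&=\frac{AB\sin(y+\kappa)}{\max\{\sin y,\;A\sin(y+\eta)\}},\\
Q'(n,n+1)&=\frac{AB\sin(y+\kappa)}{\max\{\sin y,\;B\sin(y+\kappa-\eta)\}}.
\end{align*}
If $n-1\in S_j$, the same computation gives
\begin{align*}
Q(n,n-1)&=\frac{AB\sin(y-\kappa)}{\max\{\sin y,\;B\sin(y-\kappa+\eta)\}},\\
Q'(n,n-1)&=\frac{AB\sin(y-\kappa)}{\max\{\sin y,\;A\sin(y-\eta)\}}.
\end{align*}
These four entries are positive, so both matrices are irreducible. Because $\eta\leq\kappa/2$,
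\[
A\sin(y\pm\eta)-B\sin(y\pm(\kappa-\eta))=\frac{\sin y\,\sin(\kappa-2\eta)}{\sin\kappa}\geq0 .
\]
Hence $Q(n,n+1)\leq Q'(n,n+1)$ and $Q(n,n-1)\geq Q'(n,n-1)$, which proves the comparison for $n'=n$. Finally, a step that moves by at most one unit, always in the same direction, cannot reverse the order of two distinct states. So $U_{j+1}$, $D_{j+1}$ and their product $Q'$ are stochastically monotone, and the case $n<n'$ follows.
\hfill$\Box$

\begin{theorem}
\label{th:lower}
Consider the open perimeter with $k\geq6$, and write $\gamma=1-3k^{-2/3}$.
\begin{enumerate}
\item[(i)] If $p=1$ and $\theta\leq1$, then some patrol strategy guarantees $\gamma(\theta-\theta^2/4)$.
\item[(ii)] For all $t$ and $p$, we have $W\geq1-e^{-\gamma p\theta}$.
\end{enumerate}
\end{theorem}
\textit{Proof.}
For (i), take
\[
\kappa=\frac{\pi}{2}k^{-1/3},\qquad a=\frac{\theta}{2}\left(1-2k^{-2/3}\right),\qquad\eta=a\kappa,\qquad J=\lceil2L/t\rceil+1.
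\]
Then $0<a\leq1/2$ and $J\leq2k/\theta+2$, so
\[
\frac{\pi+J\eta}{\kappa}\leq2k^{1/3}+\left(k-2k^{1/3}\right)+2a\leq k+1.
\]
It follows that $S_j\subseteq\{0,\ldots,k\}$ for $0\leq j\leq J$.

Draw $\xi$ uniformly from $(0,1)$, and put \textit{post} $j$ at position $(j-\xi)t/2$, for $j=0,\ldots,J$. \textit{Cell} $j$ is the open interval between posts $j-1$ and $j$. The outer posts lie beyond the perimeter. We first construct paths on the whole line, and then replace each position by the nearest point of $[0,L]$. This respects the speed limit and changes nothing in $(0,L)$.

For $j=1,\ldots,J$, let $H_j(i)$, $i\in\mathbb{Z}$, be the Markov chain whose step from $i$ to $i+1$ uses $D_j$ if $i+j$ is even and $U_j$ if $i+j$ is odd. We take its unique version that is stationary under shifts by 2. We claim that these chains can be defined jointly, and independently of $\xi$, so that
\begin{equation}
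H_j(i)\leq H_{j+1}(i)\qquad\text{whenever $i+j$ is even.}
\label{eq:ordered}
\end{equation}
Sampled at these indices, $H_j$ and $H_{j+1}$ have the transition matrices $Q$ and $Q'$ of Lemma~\ref{le:order}. By part (ii) of the lemma, driving both with a common uniform random number defines a Markov chain on the finite set $\{(n,n')\in S_j^2:n\leq n'\}$. This chain has a stationary distribution, whose marginals must be the unique stationary distributions of $Q$ and $Q'$. Filling in the skipped values from their conditional distributions couples the full paths of $H_j$ and $H_{j+1}$. Now draw $H_1$, and then draw each $H_{j+1}$ from its conditional distribution given the whole path $H_j$. Every $H_j$ has its prescribed law, and \eqref{eq:ordered} holds.

Set $H_0\equiv0$ and $H_{J+1}\equiv k$, so that \eqref{eq:ordered} holds for $j=0$ and $j=J$ too. At time $it/2$, we station $H_{j+1}(i)-H_j(i)$ patrollers at post $j$. During the next $t/2$ time units, one patroller crosses cell $j$ at unit speed if $H_j$ moves: to the right if it falls, and to the left if it rises. All other patrollers wait.

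To see that this is feasible, consider post $j$. In a step that begins with $i+j$ even, it can receive patrollers but sends none. In the other steps it can send patrollers but receives none, and by \eqref{eq:ordered} the number left afterward is nonnegative. So the number at a post is never negative, and every patroller who must leave a post is there to do so.

The attacker's point $x$ almost surely lies in some cell $j$. Suppose that we even tell him $\xi$ and $H_j(0)$. A patroller can pass $x$ only at known times $s_0<s_1<\cdots$, one in each step, with $s_{i+2}=s_i+t$. One passes at $s_i$ exactly when $H_j(i+1)\neq H_j(i)$. The event that $s_i$ is the first of these times after $\tau$ is determined by $\xi$ and $H_j(0),\ldots,H_j(i)$. On that event the attack period contains $s_i$ and $s_{i+1}$. By the Markov property of $H_j$ and Lemma~\ref{le:order}(i), the strategy guarantees
\[
1-A^2=\frac{\sin\eta\,\sin(2\kappa-\eta)}{\sin^2\kappa}.
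\]

The function $\log(\sin z/z)$ is concave on $[0,\pi)$ and vanishes at 0, so it is subadditive. Applying this to $\eta$ and $2\kappa-\eta$ gives
\[
1-A^2\geq\frac{\eta(2\kappa-\eta)}{\sin^2\kappa}\cdot\frac{\sin2\kappa}{2\kappa}=a(2-a)\,\kappa\cot\kappa .
\]
Also, $(1-z\cot z)/z^2=\sum_{n\geq1}2/(\pi^2n^2-z^2)$ increases on $(0,\pi)$ and equals $4/\pi^2$ at $\pi/2$. Thus $\kappa\cot\kappa\geq1-k^{-2/3}$. Since $a(2-a)\geq(1-2k^{-2/3})(\theta-\theta^2/4)$, part (i) follows.

For (ii), take an integer $M\geq\theta$ and use the strategy designed for the attack time $t/M$. Divide the attack period into $M$ equal parts. Given all earlier observations, each part contains a visit with probability at least $v_M=\gamma(\theta/M)(1-\theta/(4M))$. Visits are instantaneous, so the attack escapes detection with probability at most $(1-pv_M)^M$. This tends to $e^{-\gamma p\theta}$ as $M\to\infty$.
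\hfill$\Box$

\bigskip

For $k\leq5$ we have $\gamma<0$, and the bounds hold trivially. The bound in (ii) is the detection probability of Poisson dispatch at rate $(k-3k^{1/3})/L$, although Poisson dispatch itself would need an unbounded reserve.

The exponent comes from balancing two losses. Each chain needs a band of about $\pi/\kappa$ states, which takes that many extra patrollers. Confining the chain to its band slows it by a fraction of order $\kappa^2$, which is worth about $k\kappa^2$ patrollers.

\subsection{An Attack Strategy}
\label{sec:attack}

We now show that no patrol strategy avoids this tradeoff. Let $X_1(s)\leq\cdots\leq X_k(s)$ be the sorted positions at time $s$, each of which also moves at speed at most 1. Set $X_0\equiv0$ and $X_{k+1}\equiv L$, and write $H(x,s)$ for the number of patrollers strictly to the left of $x$.

The attacker need not know $H(x,s)$, but by counting he knows $H(x,s)-H(x,0)$. He can record how often each value of his count is followed by a visit, and none of these frequencies can stay below the guarantee. This is the calibration argument of \cite{Dawid}. We combine it with the area formula \citep{EG}, by which a path $X$ of speed at most 1 and a continuous $\phi\geq0$ satisfy
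\begin{equation}
\int\phi(x)\,\#\{s\in[0,T]:X(s)=x\}\,dx\leq\int_0^T\phi(X(s))\,ds .
\label{eq:area}
\end{equation}

\begin{lemma}
\label{le:count}
Let $p=1$, and suppose that a patrol strategy guarantees $v$. Almost every realization of the patrol has the following property. Let the law of the random vector $(X_1,\ldots,X_k)$ be any weak limit point, as $T\to\infty$, of the law of the sorted positions at a uniformly random time in $[0,T]$. Then for $n=0,\ldots,k$ and every continuous $\phi:\mathbb{R}\to[0,\infty)$,
\begin{align}
v\,E\int_{X_n}^{X_{n+1}}\phi(x)\,dx&\leq\frac t2E[\phi(X_n)]+\frac t2E[\phi(X_{n+1})],\label{eq:count1}\\
v\,E\int_{X_n}^{X_{n+1}}\phi(x)\,dx&\leq E\int_{X_n}^{X_n+t/2}\phi(x)\,dx+\frac t2E[\phi(X_{n+1})].\label{eq:count2}
\end{align}
On each right side, the first term is omitted if $n=0$ and the second if $n=k$.
\end{lemma}
\textit{Proof.}
Let $Y(x,s)$ be the indicator that $x$ is visited during $(s,s+t]$. Fix $x$, an integer $d$, and $u\in[0,t)$. For $s=u,u+t,u+2t,\ldots$, consider
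\[
1\{H(x,s)-H(x,0)=d\}\,(Y(x,s)-v).
\]
This variable is bounded and is known to the attacker at time $s+t$. Its conditional mean given his observations at time $s$ is nonnegative. Otherwise he would break the guarantee by attacking at time $s$ when the mean is negative, and withdrawing when it is not. By the strong law for bounded martingale differences, the running average of these variables almost surely has a nonnegative lower limit.

By Fubini's theorem, for almost every realization this holds for all $d$ and almost all $(x,u)$. Fix such a realization. Then $H(x,0)$ is a fixed integer for each $x$, and we may take $d=n-H(x,0)$. Fatou's lemma gives
\begin{equation}
\liminf_{T\to\infty}\frac1T\int_0^T\int_{X_n(s)}^{X_{n+1}(s)}\phi(x)\,(Y(x,s)-v)\,dx\,ds\geq0 .
\label{eq:calibrated}
\end{equation}

If $X_n(s)<x<X_{n+1}(s)$ and $Y(x,s)=1$, then $X_n$ or $X_{n+1}$ reaches $x$ during $(s,s+t]$. Neither $X_0$ nor $X_{k+1}$ can do so. For $n\geq1$, let $R(x)$ be the measure of the set of $s\in[0,T]$ such that $X_n(s)<x$ and $X_n$ reaches $x$ during $(s,s+t]$. Call each maximal subinterval of $[0,T+t]$ on which $X_n<x$ a \textit{spell}. A spell of length $l$ contributes at most $\min\{l,t\}$ to $R(x)$. We bound the total in two ways.

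First, $X_n=x$ at every endpoint of a spell other than $0$ and $T+t$. Two spells share an endpoint only if $x$ is a local maximum value of $X_n$, and there are only countably many such values. For all other $x$, the number of spells is at most $1+\frac12\#\{s\leq T+t:X_n(s)=x\}$. Hence, by \eqref{eq:area},
\begin{equation}
\int_0^L\phi(x)R(x)\,dx\leq\frac t2\int_0^T\phi(X_n(s))\,ds+O(1),
\label{eq:R1}
\end{equation}
where $O(1)$ is bounded as $T\to\infty$.

Second, consider a spell of length $l$ that begins and ends at $x$. By the speed limit, $X_n$ spends at least $\min\{l,t\}$ time units of it in $[x-t/2,x)$. At most two spells are not of this kind, so
\begin{equation}
\int_0^L\phi(x)R(x)\,dx\leq\int_0^T\int_{X_n(s)}^{X_n(s)+t/2}\phi(x)\,dx\,ds+O(1).
\label{eq:R2}
\end{equation}

With left and right exchanged, \eqref{eq:R1} also bounds the contribution of $X_{n+1}$. Substitute these bounds into \eqref{eq:calibrated}. All the integrands are continuous functions of the sorted positions, so we may pass to the weak limit.
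\hfill$\Box$

\bigskip

Summing \eqref{eq:count1} over $n$ with $\phi\equiv1$ gives only $v\leq\theta$, which is Lin's bound when $\theta\leq1$. To improve on it, we use weights that oscillate or grow with $n$.

\begin{theorem}
\label{th:upper}
Consider the open perimeter with $p=1$ and any $k\geq1$.
\begin{enumerate}
\item[(i)] For all $t$, we have $(L/t)W\leq k-(k^{1/3}-1)/2$.
\item[(ii)] If $\theta\leq1$, then $W\leq\theta-3\theta^3/64$.
\end{enumerate}
\end{theorem}
\textit{Proof.}
Suppose that a strategy guarantees $v>0$, and take $(X_1,\ldots,X_k)$ from Lemma~\ref{le:count}. Such a limit point exists by compactness.

For (i), multiply all positions by $v/t$, so that the perimeter becomes $[0,N]$ with $N=vL/t$. Inequality \eqref{eq:count1} then says that
\[
\int\phi\,d\sigma_n=E\left[\frac{1\{n\geq1\}\phi(X_n)+1\{n<k\}\phi(X_{n+1})}{2}-\int_{X_n}^{X_{n+1}}\phi(x)\,dx\right]
\]
defines a nonnegative measure $\sigma_n$ on $[0,N]$. The total mass of $\sigma_0,\ldots,\sigma_k$ is $g=k-N$.

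Let $\alpha\in(0,\pi/2)$, $\omega=\tan\alpha$, and $\phi_n(x)=e^{2\ii(\omega x-\alpha n)}$. Because $\phi_{n-1}=e^{2\ii\alpha}\phi_n$,
\[
\frac{\phi_{n-1}-\phi_n}{2\ii\omega}=\frac{\phi_{n-1}+\phi_n}{2}.
\]
Since $\phi_n/(2\ii\omega)$ is an antiderivative of $\phi_n$, for any $K\leq k$ with $X_{K+1}=N$ we have
\begin{equation}
\sum_{n=1}^K\frac{\phi_{n-1}(X_n)+\phi_n(X_n)}{2}-\sum_{n=0}^K\int_{X_n}^{X_{n+1}}\phi_n(x)\,dx=\frac{1-\phi_K(N)}{2\ii\omega}.
\label{eq:telescope}
\end{equation}
With $K=k$, the expectation of the left side is $\sum_n\int\phi_n\,d\sigma_n$, whose modulus is at most $g$. Therefore
\[
|\sin(N\omega-k\arctan\omega)|\leq g\omega\qquad\text{for all }\omega>0.
\]

The argument of the sine equals $k(\omega-\arctan\omega)-g\omega$. It is continuous, vanishes at $\omega=0$, and cannot reach $\pi/2$ while $g\omega<1$. Thus $k(\omega-\arctan\omega)<1+\pi/2$ whenever $g\omega<1$, which rules out $g=0$. Let $\omega$ increase to $1/g$, and use
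\[
\omega-\arctan\omega=\int_0^\omega\frac{z^2}{1+z^2}\,dz\geq\frac{\omega^3}{3(1+\omega^2)}.
\]
We obtain
\[
k\leq3\left(1+\frac\pi2\right)(g^3+g)\leq8(g^3+g)\leq(2g+1)^3,
\]
so $g\geq(k^{1/3}-1)/2$, as claimed.

For (ii), rescale the original lengths and times together so that $L=k$ and $t=\theta$. Let $\beta\in(0,1]$, $b=\beta\theta/2$, and $Z=E\sum_{n=1}^ke^{\beta(n-X_n)}$. Apply \eqref{eq:count2} with $\phi(x)=e^{\beta(n-x)}$ and sum over $n$. The terms from the two ends of the perimeter cancel, leaving
\[
v\,\frac{1-e^{-\beta}}{\beta}\,Z\leq\frac{1-e^{-b}}{\beta}\,Z+\frac\theta2e^{-\beta}Z .
\]
Because $1-e^{-b}\leq b-b^2/2+b^3/6$,
\[
v\leq b\coth\frac\beta2-\frac{b^2}{2}\cdot\frac{1-b/3}{1-e^{-\beta}}.
\]
Now $\coth(\beta/2)\leq2/\beta+\beta/6$ and $1/(1-e^{-\beta})\geq(1+\beta/2)/\beta$. Also $(1-b/3)(1+\beta/2)\geq(1-\beta/6)(1+\beta/2)\geq1$. Hence
\[
v\leq\theta+\frac{\theta\beta^2}{12}-\frac{\theta^2\beta}{8},
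\]
and $\beta=3\theta/4$ gives (ii).
\hfill$\Box$

\subsection{Undercover Patrollers}
\label{sec:undercover}

Any patrol of an open perimeter must turn around, and turning wastes some effort. The next theorem shows that the losses found above are due to the uniform and not merely to the shape of the perimeter.

\begin{theorem}
\label{th:law}
Consider the open perimeter with $p=1$ and $\theta\leq1$. Then
\begin{equation}
k-2\sqrt{\theta k}\leq(L/t)\Wb\leq k.
\label{eq:undercover}
\end{equation}
Consequently, if $\theta\leq k^{-2/3}$, then
\[
\frac{k^{1/3}-1}{2}-2k^{1/6}\leq\frac Lt\left(\Wb-W\right)\leq\frac{13}{4}k^{1/3}.
\]
If instead $\theta$ is fixed and $k\to\infty$, then all limit points of $\Wb-W$ lie in $[3\theta^3/64,\;\theta^2/4]$.
\end{theorem}
\textit{Proof.}
An attack at a uniformly random point is detected with probability at most $\theta$, which gives the upper bound in \eqref{eq:undercover}.

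For the lower bound, let $j=\lceil\sqrt{\theta k}\,\rceil$ and $\ell=L/(k-j+1)$, so that $t/\ell\leq\theta\leq1$. Patroller $n$ sweeps back and forth over $[(n-j)\ell,\,n\ell]$ at unit speed, pausing for $t$ time units after each sweep. All patrollers move in parallel, with a common uniformly random phase, and positions are clipped to $[0,L]$ as before. During a sweep, each point of $(0,L)$ receives at least $j$ visits, $\ell$ time units apart. The pauses keep the visits of different sweeps at least $t$ apart. So every attack is detected with probability at least
\[
\frac{jt}{j\ell+t}\geq\theta\left(1-\frac{j-1}{k}\right)\left(1-\frac\theta j\right)\geq\theta\left(1-2\sqrt{\theta/k}\right).
\]
This proves \eqref{eq:undercover}. The other claims follow from Theorems~\ref{th:lower}(i) and~\ref{th:upper}.
\hfill$\Box$

\bigskip

For example, as $t\to0$, an optimally deployed uniformed squad of 1000 is worth between 970 and 995.5 undercover patrollers.

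\section{Patrol Game on a Closed Perimeter}
\label{sec:closed}

On a closed perimeter, an undercover squad attains the value \eqref{eq:V} by circulating at equal spacing from a random starting position. In \cite{Lin}, a patroller chooses his direction at the base and keeps it for a full circuit. With a fixed uniformed squad, that rule takes away the entire benefit of randomization.

\begin{theorem}
\label{th:closed}
Consider the closed perimeter with any $p\in(0,1]$.
\begin{enumerate}
\item[(i)] If a patroller may reverse direction only at a fixed base, then the value is $1-(1-p)^m$. In particular, it is 0 when $\theta<1$.
\item[(ii)] If patrollers may turn anywhere, then both statements of Theorem~\ref{th:lower} hold under the same assumptions on $k$, $p$ and $\theta$. Moreover, for fixed $\theta$ and $k\to\infty$,
\[
W\geq1-(1-p)^m\left(1-p\left(r-\frac{r^2}{4}\right)\right)-O(k^{-2/3}).
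\]
\end{enumerate}
\end{theorem}
\textit{Proof.}
In (i), equal spacing guarantees $m$ visits. Suppose that some strategy guarantees more than $1-(1-p)^m$. Choose a point $x$, other than the base, at which almost surely no patroller is present at any of the times $0,t,2t,\ldots$. All but countably many points qualify. Given any observed event of positive probability, the next period of length $t$ must contain at least $m+1$ visits with positive probability. By induction, for every $M$ there is a positive probability of at least $M(m+1)$ distinct visits by time $Mt$. But a patroller visits $x$ at most once per circuit, and a circuit takes at least $L$ time units. Hence $M(m+1)\leq k(Mt/L+2)=M\theta+2k$, which is false for large $M$.

For (ii), cut the perimeter at a uniformly random point and use the strategies of Theorem~\ref{th:lower}. For the last bound, we follow Lin's division into a regular and a random group. Let $\lceil mL/t\rceil$ patrollers circulate at equal spacing, so that every attack meets at least $m$ of their visits. Assume $r>0$, since otherwise we are done. The other $k'=\lfloor rk/\theta\rfloor$ patrollers satisfy $r-\theta/k\leq k't/L\leq r$. By Theorem~\ref{th:lower}(i), they supply a further visit with conditional probability at least $r-r^2/4-O(k^{-2/3})$.
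\hfill$\Box$

\bigskip

By turning around, a large squad therefore recovers asymptotically at least the fraction $1-r/4$ of the difference between the value in (i) and Lin's value.

\section{Patrol Game on a Network}
\label{sec:network}

Now let the patrollers move on a finite connected network whose arcs have total length $L$, and let the attacker choose any interior point of an arc. A \textit{dead end} is a node of degree one. The proof of Theorem~\ref{th:upper}(i) used both ends of the perimeter, but one end turns out to be enough.

\begin{theorem}
\label{th:network}
Fix a network and let $p=1$. There are constants $c,C>0$, depending only on the network, such that the following hold for all sufficiently large $k$.
\begin{enumerate}
\item[(i)] If $\theta\leq1$, then $(L/t)W\geq(1-\theta/4)(k-Ck^{1/3})$.
\item[(ii)] If the network has a dead end, then $(L/t)W\leq k-ck^{1/3}$ for all $t$.
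\end{enumerate}
On a network with a dead end, $(L/t)(\Wb-W)=\Theta(k^{1/3})$, uniformly for $\theta\leq k^{-2/3}$.
\end{theorem}
\textit{Proof.}
Assign $\lfloor k\ell/L\rfloor$ patrollers to each arc of length $\ell$. Applying Theorem~\ref{th:lower}(i) to each arc gives (i). Applying \eqref{eq:undercover} instead gives $(L/t)\Wb\geq k-O(1+\sqrt{\theta k})$. Since also $(L/t)\Wb\leq k$, it remains only to prove (ii).

Identify an arc with $[0,\ell]$, where 0 is a dead end, and regard every patroller outside $[0,\ell)$ as standing at $\ell$. A strategy that guarantees $v$ on the network becomes one that guarantees $v$ on the open perimeter $[0,\ell]$. Take $(X_1,\ldots,X_k)$ from Lemma~\ref{le:count}, and let $K$ be the number of its coordinates that are less than $\ell$.

The rest of the network also needs patrollers. The martingale argument of Lemma~\ref{le:count}, without the indicator, shows that for almost every realization, almost every point off the arc is visited at a lower long-run rate of at least $v/t$. We choose the realization to have this property too. By Fatou's lemma and the area formula on each remaining arc, the time-average number of patrollers outside $[0,\ell)$ has lower limit at least $v(L-\ell)/t$. Because $k-K$ is an upper semicontinuous function of the positions, $E[k-K]\geq v(L-\ell)/t$. Writing $N=v\ell/t$ and $g=E[K]-N$, we have
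\[
g\leq k-vL/t .
\]
If $vL/t\leq k/2$, there is nothing to prove. Otherwise $N\geq k\ell/(2L)$, and we may assume $N\geq8$.

Rescale the arc to $[0,N]$, and restrict the measures $\sigma_n$ in the proof of Theorem~\ref{th:upper} to $[0,N)$. Their total mass is now $g$. Writing $\zeta(\alpha)=2(N\tan\alpha-K\alpha)$ and taking expectations in \eqref{eq:telescope}, we get
\begin{equation}
E[1-\cos\zeta(\alpha)]\leq\left|1-E\,e^{\ii\zeta(\alpha)}\right|\leq2g\tan\alpha,\qquad0<\alpha<\pi/2 .
\label{eq:cf}
\end{equation}
Although $K$ is random, it cancels from
\[
\zeta(2\alpha)-2\zeta(\alpha)=\frac{4N\omega^3}{1-\omega^2},\qquad\omega=\tan\alpha<1 .
\]
Choose $\alpha$ to make this equal to $\pi$. Then $\omega\leq N^{-1/3}\leq1/2$, so $\tan\alpha+\tan2\alpha\leq11\omega/3$. Moreover,
\[
(1-\cos\zeta(\alpha))+(1-\cos\zeta(2\alpha))=1-\cos\zeta(\alpha)+2\cos^2\zeta(\alpha)\geq\frac78 .
\]
Adding \eqref{eq:cf} at $\alpha$ and at $2\alpha$ gives $7/8\leq22g\omega/3$. Hence $g\geq N^{1/3}/9$, which proves (ii).
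\hfill$\Box$

\section{Concluding Remarks}
\label{sec:conclusion}

Whether a uniform is free depends on how manpower is limited. With a limit on the average, the defender can forget how many patrollers she has sent. With a fixed squad, the attacker can count them, and the patrol must be effective at every value of his count. Our strategy achieves this with fixed posts and one transition rule for each cell. The resulting paths resemble the level lines of polynuclear growth, with position along the perimeter in the role of time. That model also has the exponent $1/3$ and is connected with the Toda lattice \citep{MQR}. The analogy suggested the construction, although the proofs use no result about it.

Our upper bounds assume perfect detection, and they use both the attacker's knowledge of direction and his freedom to withdraw. The lower bounds remain valid for any weaker attacker, including one who must finish by a deadline of his choosing, as in \cite{Lin}.

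Three questions remain. The constants $1/2$ and 3 in \eqref{eq:main} do not match. For fixed $\theta\leq1$ and large $k$, we place the loss on an open perimeter only between $3\theta^3/64$ and $\theta^2/4$. Finally, a closed perimeter has no end that pins down the attacker's count. Theorem~\ref{th:closed} shows that a uniform costs $O(k^{1/3})$ patrollers there against short attacks, but the true order may be smaller.

\end{document}
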